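# An Exact Rank Threshold for the Quotient Geometry of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen's quotient geometry defines a distance $d_k$ on the $m\times m$ correlation matrices of rank at most $k$ through a nonconvex alignment problem. For $2\le r\le k\le m$, we prove that $d_k=d_m$ on all matrices of rank at most $r$ if and only if
$$k\ge k^*(m,r):=\min\{2r,\ m,\ r+\lfloor\sqrt{m-1}\rfloor\}.$$
The same integer is the boundary of tractability. For $k\ge k^*$, a convex program computes the distance in polynomial time. For $r\le k<k^*$, provided $r\ge m^\delta$ for a fixed $\delta>0$, computing it to inverse-polynomial accuracy is NP-hard. For $k=m$, we also prove that a minimizing geodesic is unique if one endpoint is positive definite. In that geometry the Fréchet mean is unique for every law whose support contains a positive definite matrix, for every law that is absolutely continuous on each rank stratum, and for almost every finite sample of prescribed ranks. For each $2\le k<m$, some pairs of rank-$k$ matrices have several minimizing geodesics and several means.

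## 1. Introduction

A correlation matrix is the Gram matrix of a family of unit vectors. In brain connectivity studies and in finance, each observation is such a matrix, and it is singular whenever the variables outnumber the time points. A geometry for these data should therefore admit singular matrices. To be useful in statistics, it also needs a computable distance and a well-defined mean.

For covariance matrices, the Bures–Wasserstein geometry meets these needs. Its distance has a closed form [6] and does not depend on the number of columns in the factorization [15, 19]. The mean of finitely many matrices is unique if one of them is positive definite [1]. Its geodesics, however, do not preserve the unit diagonal. Several other geometries keep the unit diagonal but require full rank [2, 9].

Chen [8] handled both constraints with a quotient of a product of spheres, which had also been used for rank reduction [12]. For correlation matrices of rank at most $k$, the distance is
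$$d_k(Z_0,Z_1)^2=\min\Big\{\sum_{i=1}^m\arccos^2\langle x_i,y_i\rangle:\ X,Y\in\mathbb R^{m\times k},\ XX^\top=Z_0,\ YY^\top=Z_1\Big\},\tag{1.1}$$
where $x_i,y_i$ are the rows of $X,Y$. Chen showed that $d_k$ depends on $k$ and gave a descent method whose accumulation points are critical. Uniqueness of logarithms and of Fréchet means was left open. Bisson, Loiseaux and Pennec [7] have since computed the curvature, holonomy and volume measures of the strata. They also bounded the extra length caused by a rank constraint, for nearby matrices, by a multiple of the cubed distance. We determine when the dependence on $k$ ends, when the distance can be computed, and broad conditions under which the mean is unique.

Our first contribution is to show that the geometry with $k=m$ is convex. Problem (1.1) then has the same value as its convex relaxation, and $d_m^2$ is jointly convex in the two matrices (Theorem 3.2).

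Our second and main contribution is an exact threshold. On matrices of rank at most $r\ge2$, the distances $d_r\ge d_{r+1}\ge\cdots$ stabilize precisely at $k^*(m,r)$ (Theorem 4.1). From that index on, they are computable in polynomial time. If $r\ge m^\delta$, every earlier one is NP-hard to compute to inverse-polynomial accuracy (Theorem 4.2). In particular, $d_m$ is tractable and $d_{m-1}$ is NP-hard.

Our third contribution concerns uniqueness for $k=m$. The space has non-negative curvature, where the classical guarantees require the data to lie in a small ball [13]. Theorem 5.3 needs no such restriction. The mean is unique if the support contains a positive definite matrix, or if the law is absolutely continuous on each rank stratum. It is also unique for almost every finite sample of given ranks. It follows that two positive definite matrices have exactly one logarithm. The analogous statement for rank-$k$ matrices under $d_k$ fails for every $2\le k<m$ (Proposition 5.5).

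Several of our tools are known. Enlarging the ambient space to turn unitary alignments into contractions is familiar from quantum information [14]. The upper bound on the threshold uses the face counting of Barvinok [4] and Pataki [18]. The hardness proof starts from Nesterov's cubic form [17] for the Motzkin–Straus theorem [16]. The case of a positive definite data point parallels [1], and almost sure uniqueness of sample means on complete manifolds was proved in [3].

The paper is arranged as follows. Section 2 collects background, and Section 3 proves convexity. Section 4 treats the threshold, and Section 5 treats means and geodesics. Section 6 applies the results to sample correlation matrices, and Section 7 concludes. The two lower-bound constructions are in the Appendix.

### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. Rows of matrices are treated as column vectors. We also use:

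- $\mathrm{Corr}(m)$, $\mathrm{Corr}(m,r)$ and $\mathrm{Corr}(m,[r])$ for the $m\times m$ correlation matrices, those of rank $r$, and those of rank at most $r$;
- $\Pi^m\mathbb S^{r-1}$ for the $m\times r$ matrices with unit rows, with the spherical product metric, and $\Pi^m_r\mathbb S^{r-1}$ for those of rank $r$;
- $\mathcal B$ for the matrices $K$ with $\|K\|\le1$, of a size given by the context;
- $\nu(K)$ for the number of singular values of $K$ equal to $1$.

## 2. Preliminary

### 2.1. The quotient geometry

Formula (1.1) defines a metric on $\mathrm{Corr}(m,[k])$, and we also allow $k>m$. The distance $d_k(XX^\top,YY^\top)$ is at most the spherical product distance between $X$ and $Y$. Taking square roots as factors shows that $d_k$ is continuous on $\mathrm{Corr}(m)^2$ for $k\ge m$.

We use the following facts from [8, Sections 2–5], valid for $2\le k\le m$.

- The space $(\mathrm{Corr}(m,[k]),d_k)$ is geodesic. A shortest segment between factors attaining (1.1) projects to a minimizing geodesic.
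- The map $Y\mapsto YY^\top$ is a Riemannian submersion from $\Pi^m_k\mathbb S^{k-1}$ onto the manifold $\mathrm{Corr}(m,k)$. Its fibres are the orbits of $O(k)$.
- A minimizing geodesic with both endpoints in $\mathrm{Corr}(m,k)$ stays in that manifold and is a Riemannian geodesic.

A Fréchet mean of a Borel probability measure $P$ is a minimizer of $\bar Z\mapsto\int d_k(\bar Z,Z)^2\,P(dZ)$.

### 2.2. The squared arccosine

Let $f(c)=\arccos^2c$. The classical series
$$f(1-u)=\sum_{n\ge1}\frac{2^{n+1}u^n}{n^2\binom{2n}{n}}=2u+\frac{u^2}{3}+\cdots$$
shows that $f$ is smooth on $(-1,1]$ with $f''\ge2/3$. Hence
$$f(c)\ge f(\bar c)+f'(\bar c)(c-\bar c)+\tfrac13(c-\bar c)^2\qquad(c\in[-1,1],\ \bar c\in(-1,1]).\tag{2.1}$$
For $c=\cos\theta$ we have $f'(c)=-2w(c)$, where $w(c)=\theta/\sin\theta\ge1$. Near zero,
$$f(c)=\frac{\pi^2}{4}-\pi c+c^2-\frac\pi6c^3+O(c^4).\tag{2.2}$$

### 2.3. Alignments and contractions

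Let $Z_0=XX^\top$ and $Z_1=YY^\top$, with $X\in\Pi^m\mathbb S^{p-1}$ and $Y\in\Pi^m\mathbb S^{q-1}$. For a $p\times q$ matrix $K$, put $c_i(K)=x_i^\top Ky_i$. For $K\in\mathcal B$, put $L(K)=\sum_if(c_i(K))$.

**Proposition 2.1.** For $k\ge\max\{p,q\}$,
$$d_k(Z_0,Z_1)^2=\min\{L(K):K\in\mathcal B,\ \nu(K)\ge p+q-k\}.$$

*Proof.* The factors with $k$ columns are $XU^\top$ and $YV^\top$, where $U\in\mathbb R^{k\times p}$ and $V\in\mathbb R^{k\times q}$ have orthonormal columns. Their cost in (1.1) is $L(U^\top V)$. A matrix $K$ has the form $U^\top V$ exactly when $\begin{pmatrix}I&K\\K^\top&I\end{pmatrix}$ is positive semidefinite of rank at most $k$. Semidefiniteness means $K\in\mathcal B$, and the rank is then $p+q-\nu(K)$. ∎

Define $d_\infty^2=\min_{\mathcal B}L$. Then $d_\infty\le d_k$, with equality for $k\ge p+q$. In particular $d_\infty=d_{2m}$, whatever factors are used.

The matrices $\Gamma=XKY^\top$ with $K\in\mathcal B$ are exactly the possible off-diagonal blocks of a positive semidefinite matrix with diagonal blocks $Z_0,Z_1$ [5, Section 1.3]. Likewise, the matrices $C=XK$ are exactly those with $CC^\top\preceq Z_0$. Writing $C_i$ for the rows of $C$, we obtain
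$$d_\infty(Z_0,Z_1)^2=\min\Big\{\sum_if(\Gamma_{ii}):\begin{pmatrix}Z_0&\Gamma\\ \Gamma^\top&Z_1\end{pmatrix}\succeq0\Big\}=\min_{CC^\top\preceq Z_0}\sum_if(\langle C_i,y_i\rangle).\tag{2.3}$$
For any choice of $Y$, the optimal $\Gamma$ are the matrices $CY^\top$ with $C$ optimal.

## 3. Convexity of the geometry for $k=m$

### 3.1. Optimality conditions

When all $c_i(K)>-1$, we write $w_i=w(c_i(K))$ and $W=\mathrm{diag}(w_1,\dots,w_m)$.

**Proposition 3.1.**

1. All minimizers of $L$ on $\mathcal B$ have the same vector $c(K)$.
2. A matrix $K\in\mathcal B$ is a minimizer if and only if all $c_i(K)>-1$ and $K$ maximizes $\langle X^\top WY,\cdot\rangle$ on $\mathcal B$. In that case $c_i(K)\ge-1+(m+4)^{-2}$.
3. If $Y$ is square and invertible, then $d_m(Z_0,Z_1)=d_\infty(Z_0,Z_1)$, and every optimal $C$ in (2.3) satisfies $CC^\top=Z_0$.

*Proof.* Part 1 follows from strict convexity of $f$.

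For part 2, suppose some $c_i(K)=-1$, and replace $K$ by $(1-\epsilon)K$. The terms with $c_i=-1$ decrease by order $\sqrt\epsilon$, and the others change by $O(\epsilon)$. So $K$ is not a minimizer. At all other points $L$ is differentiable with gradient $-2X^\top WY$, and convexity gives the criterion.

Comparing a minimizer with $0$ gives $\sum_iw_ic_i\ge0$. Each $w_ic_i=\theta_i\cot\theta_i$ is at most $1$, so $|w_ic_i|\le m$. Since $w_i^2=\theta_i^2+(w_ic_i)^2$, we get $w_i\le m+4$. If $c_i<0$, then
$$1+c_i\ge\tfrac12\sin^2\theta_i=\frac{\theta_i^2}{2w_i^2}\ge(m+4)^{-2}.$$

For part 3, choose $X$ of full column rank $p$, and let $K$ be a minimizer. Then $X^\top WY$ has rank $p$. Let $U\Sigma V^\top$ be its thin singular value decomposition. By part 2, $\mathrm{tr}(\Sigma U^\top KV)=\mathrm{tr}\,\Sigma$, which forces $K=UV^\top$. Thus $KK^\top=I_p$, so $CC^\top=Z_0$ and $\nu(K)=p$. Now apply Proposition 2.1 with $q=k=m$. ∎

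Part 2 also gives a certificate for Chen's descent method. If factors $X,Y\in\Pi^m\mathbb S^{k-1}$ have no antipodal pair of corresponding rows and $X^\top WY$, computed at $K=I$, is symmetric positive semidefinite, then they attain (1.1).

### 3.2. Distance

**Theorem 3.2.** On $\mathrm{Corr}(m)$ we have $d_m=d_\infty$, and $d_m^2$ is jointly convex. For rational inputs, $d_m$ can be computed within $\eta$ in time polynomial in the input size and $\log(1/\eta)$.

*Proof.* The identity holds for $Z_1\succ0$ by Proposition 3.1, and for all $Z_1$ by continuity. Joint convexity follows from the first program in (2.3).

For the algorithm, approximate $Z_0^{1/2}$ and $Z_1^{1/2}$ by rational matrices with unit rows. Let $\tilde f$ equal $f$ on $[-1+(m+4)^{-2},1]$ and continue along the tangent lines outside this interval. Then $\tilde f$ is convex and $O(m)$-Lipschitz on $\mathbb R$. By Proposition 3.1, a minimizer of $L$ still satisfies the first-order condition after $f$ is replaced by $\tilde f$, so the minimum is unchanged.

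The ellipsoid method minimizes an efficiently evaluable convex function in polynomial time over any convex body with an efficient weak membership test and known inscribed and circumscribed balls [11, Theorem 4.3.13]. The set $\mathcal B$ is such a body. ∎

## 4. The rank threshold

### 4.1. Stabilization of the distances

**Theorem 4.1.** Let $2\le r\le k\le m$. Then $d_k=d_m$ on $\mathrm{Corr}(m,[r])$ if and only if $k\ge k^*(m,r)$.

*Proof.* We prove sufficiency here and necessity in Appendix A.1. Take factors with $p=q=r$. The case $k\ge2r$ follows from Proposition 2.1 and Theorem 3.2, and the case $k=m$ is trivial.

Suppose $k\ge r+\lfloor\sqrt{m-1}\rfloor$. Let $K$ be an extreme point of the compact convex set of minimizers of $L$ on $\mathcal B$, and put $t=r-\nu(K)$. Write $K=U(I_{r-t}\oplus\Sigma)V^\top$ with $U,V$ orthogonal and $\|\Sigma\|<1$.

The matrices $E=U(0\oplus E_0)V^\top$ with $E_0\in\mathbb R^{t\times t}$ form a space of dimension $t^2$, and $K\pm E\in\mathcal B$ for small $E$. By extremality, $E\mapsto c(E)$ is injective on this space. By Proposition 3.1, its image lies in the hyperplane $\sum_iw_ic_i=0$. Hence $t^2\le m-1$. It follows that $\nu(K)\ge2r-k$, so $K$ is feasible in Proposition 2.1. ∎

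### 4.2. Computational complexity

**Theorem 4.2.** Consider the problem of computing $d_k(Z_0,Z_1)$ for rational $Z_0,Z_1\in\mathrm{Corr}(m,[r])$, where $2\le r\le k\le m$.

1. If $k\ge k^*(m,r)$, the problem can be solved within $\eta$ in time polynomial in the input size and $\log(1/\eta)$.
2. Fix $\delta>0$. Let $r=r(m)$ and $k=k(m)$ be computable in time polynomial in $m$, with $m^\delta\le r\le k<k^*(m,r)$ for all large $m$. Then there is a constant $\gamma$ such that solving the problem within $m^{-\gamma}$ is NP-hard.

*Proof.* Part 1 combines Theorems 3.2 and 4.1. Part 2 is proved in Appendix A.2. ∎

Thus removing one column causes hardness in each of the three regimes of $k^*$. Examples are
$$r=k=m-1;\qquad r=\lfloor m^{1/3}\rfloor,\ k=2r-1;\qquad r=\lfloor m/2\rfloor,\ k=r+\lfloor\sqrt{m-1}\rfloor-1.$$
The Fréchet variance of two equally weighted points is $d_k^2/4$, so it is hard to compute in the same range.

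In the hard instances, an optimal unconstrained alignment needs $k+1$ dimensions. The cheapest way to save a dimension is to identify one short column of $Y$ with a unit direction $z$ in the row space of $X$. The quadratic term of the cost confines $z$ to a prescribed subspace. On that subspace, the cubic term of (2.2) encodes the clique number of a graph.

## 5. Fréchet means and geodesics

In Sections 5.1 and 5.2 we take $k=m$ and write $d=d_m$. Let $P$ be a Borel probability measure on $\mathrm{Corr}(m)$. By Theorem 3.2, its means form a nonempty compact convex set. If $P=\sum_j\alpha_j\delta_{Y_jY_j^\top}$, they are the optimal $\bar Z$ in the single convex program
$$\min\Big\{\sum_j\alpha_j\sum_if(\langle C_{j,i},y_{j,i}\rangle):\ \bar Z\in\mathrm{Corr}(m),\ C_jC_j^\top\preceq\bar Z\text{ for all }j\Big\}.\tag{5.1}$$

### 5.1. Two properties of means

**Proposition 5.1.** Let $\bar Z,\bar Z'$ be means of $P$, and let $Z=YY^\top\in\mathrm{supp}\,P$. Let $C,C'$ be optimal in (2.3) for $(\bar Z,Z)$ and $(\bar Z',Z)$. Then $(C+C')/2$ is optimal for $((\bar Z+\bar Z')/2,Z)$, and $\langle C_i,y_i\rangle=\langle C_i',y_i\rangle$ for all $i$. In particular, $d(\bar Z,Z)=d(\bar Z',Z)$.

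*Proof.* The function
$$Z\mapsto\tfrac12d(\bar Z,Z)^2+\tfrac12d(\bar Z',Z)^2-d\big(\tfrac12(\bar Z+\bar Z'),Z\big)^2$$
is continuous and non-negative, and its integral is zero. It therefore vanishes on the support. The matrix $(C+C')/2$ is feasible for the midpoint, so both claims follow from strict convexity of $f$. ∎

Fix a mean $\bar Z$. For each $Z$, take $Y=Z^{1/2}$ and an optimal $C$. This choice can be made Borel, since the set of optimizers is compact and has closed graph. Let $c$, $W$ and $\Gamma=CY^\top$ be the associated functions of $Z$.

**Proposition 5.2.** The diagonal matrix $\Lambda=\int W\,\mathrm{diag}(c)\,dP$ satisfies
$$\bar Z\Lambda=\int\Gamma W\,dP,\qquad\Lambda\succeq\tfrac1mI.$$

*Proof.* Suppose $C_\epsilon C_\epsilon^\top\preceq S_\epsilon$ for small $\epsilon\ge0$, where $S_\epsilon$ does not depend on $Z$, and $(S_\epsilon,C_\epsilon)=(\bar Z,C)$ at $\epsilon=0$. Rescaling $S_\epsilon$ to unit diagonal gives a competitor for the mean. Its cost is at most $\int\sum_lf(c_l(\epsilon))\,dP$, where
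$$c_l(\epsilon)=\langle C_{\epsilon,l},y_l\rangle\big/\sqrt{(S_\epsilon)_{ll}}.$$
For the two families below, the uniform bound in Proposition 3.1 allows differentiation under the integral. Optimality of $\bar Z$ then gives
$$\int\sum_lw_l\,\dot c_l(0)\,dP\le0.\tag{5.2}$$

First take $C_\epsilon=(I+\epsilon E)C$ and $S_\epsilon=(I+\epsilon E)\bar Z(I+\epsilon E)^\top$. Then $\dot c_l(0)=(E\Gamma)_{ll}-c_l(E\bar Z)_{ll}$. Since $E$ is arbitrary, (5.2) yields the identity.

Next fix $i$ and take $C_\epsilon=C+\epsilon e_iy_i^\top$. The vector $u=Cy_i$ satisfies $uu^\top\preceq\bar Z$, and $e_iu^\top+ue_i^\top\preceq me_ie_i^\top+uu^\top/m$. We may therefore use
$$S_\epsilon=(1+\epsilon/m)\bar Z+(m\epsilon+\epsilon^2)e_ie_i^\top.$$
Now (5.2) reads
$$\int w_i\,dP\le\frac{\mathrm{tr}\,\Lambda}{2m}+\frac m2\Lambda_{ii}.$$
Since $w_i\ge1$ and $\mathrm{tr}\,\Lambda\le m$, we obtain $\Lambda_{ii}\ge1/m$. ∎

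### 5.2. Uniqueness for $k=m$

Null sets in $\mathrm{Corr}(m,r)$ refer to its volume measure. On the finite set $\mathrm{Corr}(m,1)$ we use counting measure.

**Theorem 5.3.** The Fréchet mean of $P$ for the distance $d_m$ is unique in each of the following cases.

1. The support of $P$ contains a positive definite matrix.
2. The restriction of $P$ to each stratum $\mathrm{Corr}(m,r)$ is absolutely continuous.
3. $P=\sum_{j=1}^n\alpha_j\delta_{Z_j}$, where the weights $\alpha_j>0$ and the ranks $r_j$ are fixed, and $(Z_1,\dots,Z_n)$ lies outside a certain null subset of $\prod_j\mathrm{Corr}(m,r_j)$.

*Proof.* Let $\bar Z,\bar Z'$ be means.

*Case 1.* Take $YY^\top\in\mathrm{supp}\,P$ with $Y$ invertible, and let $C,C'$ be as in Proposition 5.1. Part 3 of Proposition 3.1 applies to $C$, to $C'$ and to their average. Thus $CC^\top=\bar Z$, $C'C'^\top=\bar Z'$, and
$$0=\tfrac12(\bar Z+\bar Z')-\tfrac14(C+C')(C+C')^\top=\tfrac14(C-C')(C-C')^\top.$$
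Hence $\bar Z=\bar Z'$.

For the other cases, Proposition 5.1 shows that the two means have the same $c$ and $W$ on the support, and hence the same $\Lambda$. By Proposition 5.2, it suffices to show that they have the same $\Gamma$ for $P$-almost every $Z$.

*Case 2.* The function $\phi(Y)=d(\bar Z,YY^\top)^2$ is Lipschitz on $\Pi^m\mathbb S^{r-1}$. Suppose it is differentiable at $Y$, and let $C$ be any optimizer there. The function $\tilde Y\mapsto\sum_if(\langle C_i,\tilde y_i\rangle)$ is smooth near $Y$, dominates $\phi$, and equals $\phi$ at $Y$. Their spherical gradients therefore agree:
$$\nabla_{y_i}\phi=-2w_i(C_i-c_iy_i).\tag{5.3}$$
So $c$ and $\nabla\phi$ determine $C$. For $r=1$ we simply have $C_i=c_iy_i$.

Define $\phi'$ in the same way from $\bar Z'$. By Proposition 5.1, $\phi=\phi'$ on the closed set $\{Y:YY^\top\in\mathrm{supp}\,P\}$. Two Lipschitz functions are differentiable, with equal gradients, at almost every point where they agree [10, Section 3.1]. The exceptional set is null and $O(r)$-invariant, so by the submersion property its image in $\mathrm{Corr}(m,r)$ is null. Thus $\Gamma=\Gamma'$ holds $P$-almost everywhere.

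*Case 3.* The optimal value of (5.1) is a Lipschitz function of $(Y_1,\dots,Y_n)\in\prod_j\Pi^m\mathbb S^{r_j-1}$. It is differentiable outside an invariant null set, whose image in the product of strata is null.

At a point of differentiability, freeze any optimal solution of (5.1). This gives a smooth function that touches the optimal value from above. Hence the gradient in $y_{j,i}$ is $\alpha_j$ times the right side of (5.3). The vectors $c$ are common to all means, so every $C_j$ is too. ∎

**Corollary 5.4.** If $Z_0\succ0$, then for every $Z_1\in\mathrm{Corr}(m)$ there is exactly one minimizing $d_m$-geodesic from $Z_0$ to $Z_1$. In particular, the Riemannian logarithm is single-valued on all of $\mathrm{Corr}(m,m)$.

*Proof.* By the triangle inequality, the point at time $\lambda\in(0,1)$ of any minimizing geodesic is a mean of $(1-\lambda)\delta_{Z_0}+\lambda\delta_{Z_1}$. Apply case 1. ∎

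Some assumption on singular data is necessary. Let $X$ have rows $e_1,e_1,e_2,e_2$ and let $Y$ have rows $e_1,-e_1,e_2,-e_2$. Every $2\times2$ contraction $K$ with zero diagonal is optimal. The midpoint of the corresponding geodesic has $(1,3)$ entry $(K_{12}+K_{21})/2$. So this pair has a continuum of means.

### 5.3. Non-uniqueness for $k<m$

**Proposition 5.5.** Let $2\le k<m$ and $Z_0\in\mathrm{Corr}(m,k)$. There is $Z_1\in\mathrm{Corr}(m,k)$ such that, under $d_k$, the pair has at least two minimizing geodesics and $\frac12(\delta_{Z_0}+\delta_{Z_1})$ has at least two means.

*Proof.* The $m\times k$ matrices with deficient rank or a zero row form an algebraic set of codimension $\min\{m-k+1,k\}\ge2$. Its complement is connected, and normalizing rows shows that $\Pi^m_k\mathbb S^{k-1}$ is connected.

Write $Z_0=XX^\top$. Let $\psi_\pm(Y)$ be the spherical product distance from $X$ to $\{YO:O\in O(k),\ \det O=\pm1\}$. The difference $\psi_+-\psi_-$ is negative at $X$ and positive at a reflection of $X$. It therefore vanishes at some $Y$ of rank $k$.

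So two distinct factors of $Z_1=YY^\top$ are closest to $X$. Shortest segments to them have distinct horizontal initial velocities, and they project to distinct minimizing geodesics in $\mathrm{Corr}(m,k)$. In a Riemannian manifold such geodesics have distinct midpoints, and both midpoints are means. ∎

## 6. Application

Theorem 5.3 covers the usual source of singular correlation matrices.

**Corollary 6.1.** Let an $m\times T$ data matrix have a Lebesgue density, with $T\ge2$. The law of its sample correlation matrix has a unique $d_m$-mean. Any fixed number of independent copies almost surely has a unique sample $d_m$-mean.

*Proof.* Centering and normalizing the rows gives a factor with a density on $\Pi^m\mathbb S^{T-2}$. If $T>m$, the correlation matrix is almost surely positive definite, and case 1 applies. Otherwise its law is absolutely continuous on $\mathrm{Corr}(m,T-1)$, and cases 2 and 3 apply. ∎

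The autism study in [8] has $m=104$ and $r=62$, and it uses $k=62$. Here $k^*(104,62)=72$. Ten more columns thus guarantee that all pairwise distances equal $d_{104}$, and nine do not. This is a worst-case statement, and we have not reanalysed those data. A mean can have larger rank than the observations, so the guarantees of Section 5 require $k=104$ and the program (5.1).

## 7. Conclusion

The integer $k^*(m,r)$ is the point at which the quotient distance stops depending on the factorization. When $r\ge m^\delta$, it is also the point at which the distance becomes tractable, unless P = NP. With $k=m$, means solve a convex program and are unique under each condition of Theorem 5.3. Three questions remain.

- Theorem 4.2 concerns inverse-polynomial error. What is the best constant approximation factor below the threshold?
- Which limit laws hold for sample means of singular data?
- For which signed weights, as used in Fréchet regression, is the mean still unique and computable?

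## Appendix A. Omitted proofs

Both constructions use the following observation. In dimension at least two, every unit vector is the sum of two unit vectors. We call this replacement *splitting*.

### A.1. Necessity in Theorem 4.1

Put $t=k^*(m,r)-r$. We may assume $t\ge1$. Then $t\le r$, $r+t\le m$ and $t^2\le m-1$. By Proposition 2.1, it suffices to find $X,Y\in\Pi^m\mathbb S^{r-1}$ such that every minimizer of $L$ on $\mathcal B$ has $\nu(K)\le r-t$.

If $t=1$, let $(x_1,y_1)=(e_1,e_1)$ and $(x_2,y_2)=(e_1,-e_1)$. Let the remaining rows $x_i=y_i$ run through $e_2,\dots,e_r$, with repetitions. This is the example of [8, Section 3.4]. The only minimizer is $0\oplus I_{r-1}$.

Now let $t\ge2$, and let $p_0,\dots,p_t\in\mathbb R^t$ be the unit vertices of a centered regular simplex. Take the $t^2$ pairs $(p_j,p_l)$ with $1\le j,l\le t$, together with $(p_0,-p_0)$. Split second components until there are $m$ pairs $(a_i,b_i)$. The matrices $a_ib_i^\top$ span $\mathbb R^{t\times t}$ and sum to zero.

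Since $r-t\le m-2t$, there are $h_1,\dots,h_m\in\mathbb R^{r-t}$ with
$$\sum_ih_ih_i^\top=I,\qquad\sum_ih_ia_i^\top=\sum_ih_ib_i^\top=0.$$
Set $\rho_i=(1+\epsilon^2|h_i|^2)^{1/2}$, $x_i=(a_i,\epsilon h_i)/\rho_i$ and $y_i=(b_i,\epsilon h_i)/\rho_i$, and partition $K$ accordingly. Then $\sum_i\rho_i^2c_i=\epsilon^2\,\mathrm{tr}K_{22}$. By (2.1) with $\bar c=0$,
$$L(K)\ge\frac{m\pi^2}{4}-\pi\epsilon^2\,\mathrm{tr}K_{22}+\tfrac16|c|^2-O(\epsilon^4).$$
On the other hand,
$$L(0\oplus I_{r-t})=\frac{m\pi^2}{4}-\pi\epsilon^2(r-t)+O(\epsilon^4).$$
Every minimizer therefore has $|c|=O(\epsilon^2)$ and $r-t-\mathrm{tr}K_{22}=O(\epsilon^2)$.

Consider any limit of minimizers as $\epsilon\to0$. It has $K_{22}=I$, and being a contraction it has $K_{12}=0$ and $K_{21}=0$. It also has $a_i^\top K_{11}b_i=0$ for all $i$, so $K_{11}=0$. For small $\epsilon$, all minimizers are thus close to $0\oplus I_{r-t}$ and have $\nu(K)\le r-t$. ∎

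### A.2. Hardness in Theorem 4.2

We reduce from computing the clique number $\omega$ of a graph with nonempty edge set $\mathcal E$. In this proof, constants in $O(\cdot)$ are bounded by fixed polynomials in $m$. They do not depend on $K$ or on the small parameter $\beta$.

**Step 1: the cubic form.** Let $\zeta$ have one coordinate for each vertex and one for each edge. Following [17], put
$$G(\zeta)=\sum_{uv\in\mathcal E}\zeta_u\zeta_v\zeta_{uv}.$$
The Motzkin–Straus theorem [16] states that $\sum_{uv\in\mathcal E}\lambda_u\lambda_v$ has maximum $\frac12(1-1/\omega)$ on the probability simplex. Applying Cauchy–Schwarz in the edge coordinates gives
$$\max_{|\zeta|=1}G(\zeta)=\sqrt{\tfrac2{27}(1-1/\omega)}.$$

For each edge $uv$, take the four vectors $\pm e_u\pm e_v\pm e_{uv}$ whose signs have product $+1$. Their second-moment matrices sum to a diagonal matrix. Add pairs of opposite coordinate vectors until each diagonal entry equals $\kappa=4|\mathcal E|$. This gives polynomially many vectors $\varphi_1,\dots,\varphi_N$ with
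$$\sum_l\varphi_l=0,\qquad\sum_l\varphi_l\varphi_l^\top=\kappa I,\qquad\sum_l\langle\varphi_l,\zeta\rangle^3=24\,G(\zeta).\tag{A.1}$$

**Step 2: dimensions.** Since $r\ge m^\delta$, we can choose $m$ polynomial in $N$ with $2N+1\le\min\{r-2,\sqrt{m-1}\}$. Put
$$t=k+1-r,\qquad s=\max\{t,2N+1\},\qquad j=r-s,\qquad q=k-s=j+t-1.$$
The assumption $r\le k<k^*$ gives $1\le t\le s\le r$, $s^2\le m-1$ and $k\le m-1$. We also have $s\ge3$ and $\max\{2,t-1\}\le q\le r-1$. Consequently
$$D:=\max\{q,\ s(t-1),\ 2s\}\le m-s-1.$$

Choose $s$ intervals of integers that cover $\{1,\dots,q\}$, whose lengths differ by at most one and sum to $D$. This is possible because $q\le D\le sq$. Each length is at least $\max\{2,t-1\}$. Cut the first interval into two nonempty parts $I_0,I_1$, and call the others $I_2,\dots,I_s$.

For $b=0,\dots,s$, let *block* $b$ consist of the $|I_b|+1$ unit vertices of a centered regular simplex in $\mathbb R^{I_b}\subseteq\mathbb R^q$. There are $D+s+1\le m$ vectors in total. Split vectors of block $0$ until there are exactly $m$, and call them $u_1,\dots,u_m$.

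Write $b(i)$ for the block of $i$ and $m_b$ for the size of block $b$. Each block sums to zero. A regular simplex is a tight frame, so Cauchy–Schwarz for the split vectors gives
$$\sum_{b(i)=b}\langle u_i,y\rangle^2\ge\frac1m\sum_{l\in I_b}y_l^2\qquad(y\in\mathbb R^q).\tag{A.2}$$
In particular, $S=\sum_iu_iu_i^\top\succeq I/m$.

Let $\mathcal T\subseteq\mathbb R^q$ be the space of sequences with period $t-1$, with $\mathcal T=\{0\}$ if $t=1$. Its dimension is $t-1$. Choose $J\in\mathbb R^{j\times q}$ with $JJ^\top=I$ and $\ker J=\mathcal T$, and set $h_i=JS^{-1}u_i$. The $h_i$ sum to zero in each block, and $\sum_ih_iu_i^\top=J$. If $j=0$, these objects are empty.

**Step 3: inserting the graph.** Among blocks $2,\dots,s$, at least $N$ have a common size $\mu$. Give the space $\{\xi\in\mathbb R^{s+1}:\sum_bm_b\xi_b=0\}$ the inner product $\sum_bm_b\xi_b\xi_b'$.

Form a matrix with rows $\varphi_l/\sqrt{\mu\kappa}$ at $N$ of these blocks and zero rows at all other blocks. By (A.1), its columns are orthonormal in this space. Complete them to an orthonormal basis and multiply the new columns by $\sqrt2$. Let $v_0,\dots,v_s\in\mathbb R^s$ be the rows of the result.

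Write $z=(\zeta,\zeta')\in\mathbb R^s$ according to the old and new columns. Then
$$\sum_bm_bv_b=0,\qquad Q(z):=\sum_bm_b\langle v_b,z\rangle^2=|z|^2+|\zeta'|^2.\tag{A.3}$$
The cubic form $R(z)=\sum_bm_b\langle v_b,z\rangle^3$ satisfies
$$R^*:=\max_{|\zeta|=1}R(\zeta,0)=\frac{24}{\sqrt{\mu\kappa^3}}\sqrt{\tfrac2{27}(1-1/\omega)}.\tag{A.4}$$
Before the scaling by $\sqrt2$, row $b$ has squared norm $1/m_b-1/m$. Hence $1/m\le|v_b|\le1$. Put $a_b=v_b/|v_b|$.

**Step 4: a rigidity estimate.** We claim that there is a fixed polynomial $\tau=\tau(m)\ge1$ such that every $A\in\mathbb R^{s\times q}$ satisfies
$$\|A\|_F^2\le\tau\Big(\|AJ^\top\|_F^2+\sum_i(a_{b(i)}^\top Au_i)^2\Big).\tag{A.5}$$

Denote the bracket by $\eta^2$. Let $A'=A(I-J^\top J)$ and $\psi_b=A'^\top v_b\in\mathcal T$. Since $\|A-A'\|_F\le\eta$, (A.2) shows that the coordinates of $\psi_b$ in $I_b$ are $O(\eta)$.

For $b\ge2$, the interval $I_b$ contains a full period, so $\psi_b=O(\eta)$. Then (A.3) gives $m_0\psi_0+m_1\psi_1=O(\eta)$. Hence $\psi_0$ and $\psi_1$ are both $O(\eta)$ on $I_0\cup I_1$, which also contains a full period. Finally,
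$$\|A'\|_F^2\le\sum_bm_b|\psi_b|^2=O(\eta^2)$$
by (A.3). This proves the claim.

**Step 5: the instance.** Let $\beta$ be a sufficiently small inverse power of $m$, and set $\epsilon=\tau\beta^2$. Define
$$\ell_b=\frac1{m_b}\sum_{b(i)=b}h_i^\top Ju_i,\qquad g_b=|v_b|\Big(1+\frac{2\epsilon\ell_b}{\pi}\Big),\qquad\sigma_b=\sqrt{1-\beta^2g_b^2}.$$
With $b=b(i)$, take the unit vectors
$$x_i=\big(\sqrt{1-\epsilon^2|h_i|^2}\;a_b,\ \epsilon h_i\big)\in\mathbb R^{r},\qquad y_i=(\beta g_b,\ \sigma_bu_i)\in\mathbb R^{q+1}.$$
Both $Z_0=XX^\top$ and $Z_1=YY^\top$ have rank at most $r$. With $L_0=m\pi^2/4-\pi\epsilon j$, we will prove
$$d_k(Z_0,Z_1)^2=L_0+\beta^2-\frac\pi6R^*\beta^3+O(\beta^4).\tag{A.6}$$

By Proposition 2.1, we must minimize $L$ over the contractions
$$K=\begin{pmatrix}z&A\\z'&B\end{pmatrix},\qquad z=(\zeta,\zeta')\in\mathbb R^s,\quad B\in\mathbb R^{j\times q},$$
subject to $\nu(K)\ge j+1$. For such $K$, the map $K^\top$ is isometric on a subspace of $\mathbb R^{s+j}$ of dimension $j+1$. That subspace meets $\mathbb R^s\times\{0\}$ nontrivially, so
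$$|z|^2+\|A\|_F^2\ge1.\tag{A.7}$$
Put $\Delta=j-\langle J,B\rangle$. The rows of $B$ and the columns of $\binom AB J^\top$ have norm at most one. Therefore
$$\|B-J\|_F^2\le2\Delta,\qquad\|AJ^\top\|_F^2\le2\Delta.\tag{A.8}$$

**Step 6: expansion of the cost.** We have
$$c_i=\beta g_b\,a_b^\top z+\sigma_b\,a_b^\top Au_i+\epsilon\beta g_b\,h_i^\top z'+\epsilon\,h_i^\top Bu_i+O(\beta^4).$$
The second and third terms sum to zero in each block. Let $\xi_b=\langle v_b,z\rangle$, and let $\bar c_b$ and $\lambda_b$ be the block averages of $c_i$ and $h_i^\top Bu_i$. Then
$$\bar c_b=\beta\xi_b\Big(1+\frac{2\epsilon\ell_b}{\pi}\Big)+\epsilon\lambda_b+O(\beta^4),\qquad c_i-\bar c_b=a_b^\top Au_i+O(\beta^2).\tag{A.9}$$

We have $\sum_bm_b\xi_b=0$ and $\sum_bm_b\lambda_b=j-\Delta$. Substituting in (2.2) gives
$$\sum_bm_bf(\bar c_b)=L_0+\pi\epsilon\Delta+\beta^2Q(z)-\frac\pi6\beta^3R(z)+2\beta\epsilon\sum_bm_b\xi_b(\lambda_b-\ell_b)+O(\beta^4).\tag{A.10}$$

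*Upper bound.* Take $z=(\zeta,0)$ attaining (A.4), with $A=0$, $z'=0$ and $B=J$. This $K$ is a contraction with $\nu(K)=j+1$. It has $\Delta=0$ and $\lambda_b=\ell_b$. By (A.9), $L(K)$ differs from the left side of (A.10) by $O(\beta^4)$. This gives the upper bound in (A.6).

*Lower bound.* By (A.8), $\lambda_b-\ell_b=O(\sqrt\Delta)$. The term containing this difference in (A.10) is thus $O(\beta^3\sqrt\Delta)$, and its absolute value is at most $\epsilon\Delta+O(\beta^4)$. By (2.1) and (A.9),
$$L(K)\ge\sum_bm_bf(\bar c_b)+\frac16\sum_i(a_{b(i)}^\top Au_i)^2-O(\beta^4).$$
For $\epsilon\le1/6$, inequalities (A.8) and (A.5) give
$$(\pi-1)\epsilon\Delta+\frac16\sum_i(a_{b(i)}^\top Au_i)^2\ge\frac\epsilon\tau\|A\|_F^2=\beta^2\|A\|_F^2.$$
Combining these estimates with (A.3) and (A.7), we obtain
$$L(K)\ge L_0+\beta^2+\beta^2|\zeta'|^2-\frac\pi6\beta^3R(z)-O(\beta^4).$$
Since $|z|\le1$ and $R^*\ge0$, we have $R(z)\le R^*+O(|\zeta'|)$. Moreover $\beta^2|\zeta'|^2-O(\beta^3|\zeta'|)\ge-O(\beta^4)$. This completes the proof of (A.6).

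**Step 7: precision.** By (A.4), different values of $\omega$ give values of $R^*$ that differ by at least an inverse polynomial in $m$. Choose $\beta$ so that the error in (A.6) is less than a tenth of the resulting gap.

All the vectors above can be computed to any inverse-polynomial accuracy in polynomial time. Stereographic projection gives nearby rational unit vectors in the same dimensions. This rounding preserves the rank bounds and changes $d_k$ by at most the spherical displacement of the factors. Since $d_k\le\pi\sqrt m$, an approximation of $d_k$ within $m^{-\gamma}$ determines $\omega$ once the constant $\gamma$ is large enough. ∎
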